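# Exterior Point Methods and Second-Order Sufficient Conditions for Almost Every Perturbation of a $C^{1,1}$ Optimization Problem

Claude

*Autonomous unpublished manuscript*

Yang proved that, under linear independence, limit points of the exterior penalty method for a $C^{1,1}$ program satisfy a second-order necessary condition with generalized Hessians. We show that the method reaches the second-order *sufficient* condition, with true Hessians, for almost every linear perturbation of the objective and shift of the constraints. For these problems, every bounded sequence of local minimizers of the penalty functions whose limit points are KKT points has a limit point satisfying that condition. With warm starts and bounded ratios of successive penalty parameters, the whole sequence converges to it at an explicit rate. Examples show that local maximizers can be limit points if either the shift or the warm start is omitted. Under error bound or rank assumptions, we also obtain results for a fixed feasible set and for an unperturbed problem.

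## 1. Introduction

A function is of class $C^{1,1}$ if its gradient is locally Lipschitz. Extending a theorem of Auslender [6], Yang [18] analyzed an exterior penalty method for programs with $C^{1,1}$ data. He showed that if the active gradients are linearly independent, every limit point satisfies a second-order necessary condition. It asks that, for each direction tangent to the active constraints, some choice of generalized Hessians [13] give nonnegative curvature.

For $C^2$ data, the constraint qualification in theorems of this kind has since been weakened to rank, cone-continuity and error bound conditions [1, 2, 3, 5]. For $C^{1,1}$ functions, recent algorithms compute approximate second-order stationary points, again defined through convex hulls of nearby Hessians [12, 16]. Conditions of the latter kind can hold at a strict local maximizer whose Hessian exists and is negative definite.

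For sufficiently smooth or semialgebraic data, necessary conditions become sufficient after almost every perturbation of the problem [7, 11, 17]. Related generic results with less smoothness are due to Fu [10] and to Drusvyatskiy and Lewis [8]. For smooth problems satisfying linear independence, it follows that generically all limit points of the method are local minimizers. For $C^{1,1}$ data this is false. In Example 4.2, a strict local maximizer is a limit point for a set of perturbations of positive measure.

Our main result is that the method nevertheless finds a strict local minimizer for almost every perturbation, provided that its iterates are bounded and its limit points are KKT points (Theorem 4.1). No definability or continuity of Hessians is assumed. Continuity is replaced by a measure estimate that uses the entire sequence of subproblems. Under Yang's hypotheses, with warm starts and bounded parameter ratios, the whole sequence converges for almost every perturbation (Theorem 4.2). To our knowledge, these are the first results of this kind for general $C^{1,1}$ programs.

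Theorem 4.3 perturbs only the objective. It uses an error bound and a sharp condition on the radius over which the iterates minimize. Theorem 4.4 needs no perturbation, and strengthens Yang's necessary condition under weaker constraint qualifications. Throughout, the penalty parameters are fixed in advance and the iterates are exact local minimizers of the subproblems. The method of [18] produces such points, although the theorem there uses only a consequence of local minimality.

Section 2 contains the facts on Lipschitz maps and the measure estimate. Section 3 describes the KKT points of almost every problem. Section 4 presents the convergence theorems and the examples. The longer convergence proofs are in Section 5.

## 2. Hessian Matrices and Lipschitz Maps

We write $|\cdot|$ for the Euclidean norm and $\operatorname{meas}$ for Lebesgue outer measure. Let $G:O\to\mathbb R^M$ be locally Lipschitz on an open set $O\subset\mathbb R^N$. We use three standard facts [9, Chapters 2 and 3]. The third follows from the first two and the area formula.

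1. $G$ is differentiable almost everywhere, and $DG=0$ almost everywhere on $\{G=0\}$.

2. If $M=N$ and $G$ is $\kappa$-Lipschitz on $S$, then $\operatorname{meas}G(S)\le\kappa^N\operatorname{meas}S$. In particular, $G$ maps null sets to null sets.

3. If $M=N$, almost every $\omega$ is a *regular value*: at every $\zeta\in G^{-1}(\omega)$, the derivative $DG(\zeta)$ exists and is nonsingular. For each such $\zeta$ there is $\kappa$ with
$$|\zeta'-\zeta|\le\kappa|G(\zeta')-\omega|\quad\text{for all }\zeta'\text{ near }\zeta.\tag{2.1}$$

For a $C^{1,1}$ function $\phi$, the Hessian $\nabla^2\phi(x)$ is the derivative of $\nabla\phi$ at $x$. It is symmetric whenever it exists. A *limiting Hessian* at $x$ is a limit of matrices $\nabla^2\phi(y_k)$ with $y_k\to x$. The generalized Hessian $\partial^2\phi(x)$ of [13] is the convex hull of the limiting Hessians. The following is the $C^{1,1}$ case of a lemma of Jensen [14].

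**Lemma 2.1.** *Let $x$ be a local minimizer of a $C^{1,1}$ function $\phi$, let $Z$ be a null set, and let $\varepsilon>0$. There is $y\notin Z$ with $|y-x|<\varepsilon$ at which $\nabla^2\phi(y)$ exists and has no eigenvalue below $-\varepsilon$.*

*Proof.* Enlarge $Z$ to contain the points where $\nabla^2\phi$ does not exist. Choose $\delta\in(0,\varepsilon)$ such that $x$ minimizes $\phi$ on the closed ball of radius $\delta$ about $x$. Put $\psi=\phi+\frac\varepsilon2|\cdot-x|^2$. If $|v|<\varepsilon\delta/2$, then $\psi-\langle v,\cdot\rangle$ attains its minimum over this ball at an interior point $y$, and $\nabla\psi(y)=v$. Take such a $v$ outside the null set $\nabla\psi(Z)$. Then $y\notin Z$ and $\nabla^2\psi(y)$ is positive semidefinite. ∎

**Example 2.1.** Convexification loses information. Let $\phi=r^2\cos3\theta$ in polar coordinates on $\mathbb R^2$. Away from the origin,
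$$\det\nabla^2\phi=-14\cos^23\theta-9\sin^23\theta\le-9,$$
so every limiting Hessian at $0$ is indefinite. Yet $0\in\partial^2\phi(0)$, because $\phi$ is odd.

The *lower* and *upper density* of a set $\mathcal J$ of positive integers are the lower and upper limits of $T^{-1}\#\{n\in\mathcal J:n\le T\}$. The next lemma is our substitute for continuity of Hessians.

**Lemma 2.2.** *Let $O\subset\mathbb R^N$ be open and let $F\subset O$ be measurable. Suppose that $K,K_1,K_2,\ldots:O\to\mathbb R^N$ have a common Lipschitz constant on each compact subset of $O$. Then almost every $\omega$ has the following property.*

*Let $S\subset F\cap K^{-1}(\omega)$ be finite, and let $\zeta_n\in O\setminus F$, $n\in\mathcal J$, satisfy*
$$K_n(\zeta_n)=\omega,\qquad \operatorname{dist}(\zeta_n,S)\to0.$$
*Then $\mathcal J$ has lower density zero.*

*Proof.* Write $F=Z\cup\bigcup_jF_j$, with $Z$ null and $F_1\subset F_2\subset\cdots$ compact. For each $j$, choose open sets $U_{jk}\supset F_j$, all lying in one compact subset of $O$, such that $\operatorname{meas}(U_{jk}\setminus F_j)\to0$ as $k\to\infty$. Let $\kappa_j$ be a common Lipschitz constant on that compact set.

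Let $\delta_{jk}(\omega)$ be the lower density of $\{n:\omega\in K_n(U_{jk}\setminus F_j)\}$. The sets $K_n(U_{jk}\setminus F_j)$ are $\sigma$-compact, hence measurable. Fatou's lemma and Fact 2 give
$$\int\delta_{jk}(\omega)\,d\omega\le\kappa_j^N\operatorname{meas}(U_{jk}\setminus F_j).$$
Thus almost every $\omega$ lies outside $K(Z)$ and satisfies $\inf_k\delta_{jk}(\omega)=0$ for all $j$.

For such an $\omega$, the finite set $S$ lies in some $F_j$. For each $k$, all large $n\in\mathcal J$ then satisfy $\zeta_n\in U_{jk}\setminus F_j$. So the lower density of $\mathcal J$ is at most $\delta_{jk}(\omega)$ for every $k$. ∎

## 3. Second Derivatives at KKT Points

Let $f,c_1,\dots,c_s:\mathbb R^d\to\mathbb R$ be $C^{1,1}$, and let $I,E$ partition $\{1,\dots,s\}$. For $(q,b)\in\mathbb R^d\times\mathbb R^s$, consider
$$\mathrm P(q,b)\qquad\min\ f_q(x):=f(x)-\langle q,x\rangle\quad\text{s.t.}\quad c_i(x)\le b_i\ (i\in I),\quad c_i(x)=b_i\ (i\in E).$$
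Its feasible set is $C$, and its Lagrangian is $L(x,\lambda)=f_q(x)+\langle\lambda,c(x)-b\rangle$. Derivatives of $L$ are taken in $x$. Let $\mathcal D$ be the Borel set of full measure on which $\nabla^2f$ and all $\nabla^2c_i$ exist. For $a\in C$, put
$$A(a)=\{i:c_i(a)=b_i\},\qquad\Phi(a)=\{u:\langle\nabla c_i(a),u\rangle=0\ \text{for all }i\in A(a)\}.$$

A *multiplier* at $a$ is a vector $\lambda$ with $\nabla L(a,\lambda)=0$, $\lambda_i\ge0$ for $i\in I$, and $\lambda_i=0$ for $i\notin A(a)$. A feasible point with a multiplier is a *KKT point*. We call it *nondegenerate* if the following hold.

* **(N1)** If $\langle\nabla f_q(a),u\rangle\le0$, $\langle\nabla c_i(a),u\rangle\le0$ for $i\in I\cap A(a)$, and $\langle\nabla c_i(a),u\rangle=0$ for $i\in E$, then $u\in\Phi(a)$.
* **(N2)** There is a nonsingular symmetric bilinear form $Q$ on $\Phi(a)$ such that, for every multiplier $\lambda$ and all $u,u'\in\Phi(a)$,
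$$\langle\nabla L(a+tu,\lambda),u'\rangle=tQ(u,u')+o(t).$$

The form on the zero subspace counts as nonsingular and positive definite.

**Lemma 3.1.** *Let $a$ be a nondegenerate KKT point with $Q$ positive definite. Then there is $\theta>0$ such that*
$$f_q(x)\ge f_q(a)+\theta|x-a|^2\quad\text{for all }x\in C\text{ near }a.\tag{3.1}$$

*Proof.* Otherwise there are feasible points $a+t_ku_k$, with $t_k\downarrow0$ and unit vectors $u_k\to u$, such that $f_q(a+t_ku_k)\le f_q(a)+o(t_k^2)$. By (N1), $u\in\Phi(a)$. For a multiplier $\lambda$, (N2) and the Lipschitz continuity of $\nabla L$ give
$$f_q(a+t_ku_k)-f_q(a)\ge\int_0^{t_k}\langle\nabla L(a+tu_k,\lambda),u_k\rangle\,dt=\tfrac12t_k^2Q(u,u)+o(t_k^2),$$
a contradiction. ∎

The next two propositions follow the Sard-type approach of [11, 17], with Fact 3 in place of Sard's theorem; compare [8, 10]. They need no constraint qualification.

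**Proposition 3.1.** *Fix $b$. For almost every $q$, all KKT points of $\mathrm P(q,b)$ are nondegenerate, and distinct KKT points have distinct objective values.*

*Proof.* (i) *The exceptional set.* For $B\subset\{1,\dots,s\}$, consider the points where $c_i=b_i$ for $i\in B$ and the gradients $\nabla c_i$, $i\in B$, are independent. They form a $C^{1,1}$ manifold, covered by countably many $C^{1,1}$ parametrizations $\xi:U\to\mathbb R^d$ with $U\subset\mathbb R^{d-|B|}$ open. For each parametrization, define
$$\Psi(y,\nu)=\nabla f(\xi(y))+\sum_{i\in B}\nu_i\nabla c_i(\xi(y)).$$
This is a locally Lipschitz map between spaces of dimension $d$.

By Fact 1, there is a null set $Z\subset U$ outside which $f\circ\xi$, $\xi$ and all $c_i\circ\xi$ are twice differentiable, and
$$\nabla(c_i\circ\xi)(y)=0\ \Longrightarrow\ \nabla^2(c_i\circ\xi)(y)=0\qquad(1\le i\le s).\tag{3.2}$$
If $|B|=d$, take $Z=\emptyset$. For every $\Psi$, discard its nonregular values and the image of $\{(y,\nu):y\in Z\text{ or some }\nu_i=0\}$. Only a null set of $q$ is lost.

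(ii) *Nondegeneracy.* Let $a$ be a KKT point for a remaining $q$. By Carathéodory's theorem, there is a multiplier $\nu$ supported in a set $B\subset A(a)$ that indexes a basis of the span of the active gradients. For some parametrization, $a=\xi(y)$ and $\Psi(y,\nu)=q$. Hence $y\notin Z$, and $\nu_i\ne0$ for all $i\in B$.

For $u$ as in (N1), the numbers $\nu_i\langle\nabla c_i(a),u\rangle$ are nonpositive and have a nonnegative sum. They all vanish, which proves (N1).

The map $T=D\xi(y)$ is an isomorphism onto $\Phi(a)$. Thus $\nabla(c_i\circ\xi)(y)=0$ for every $i\in A(a)$. For any multiplier $\lambda$, (3.2) now gives
$$D\xi(y+th)^\top\nabla L(\xi(y+th),\lambda)=t\nabla^2(f_q\circ\xi)(y)h+o(t).$$
The left side equals $T^\top\nabla L(a+tTh,\lambda)+O(t^2)$. So the expansion in (N2) holds with
$$Q(Th,Th')=\langle\nabla^2(f_q\circ\xi)(y)h,h'\rangle.$$

Suppose $Q(Th,\cdot)=0$. Since $\Psi(y+th,\nu)-q=\nabla L(\xi(y+th),\nu)$, the vector $D_y\Psi(y,\nu)h$ is orthogonal to $\Phi(a)$. It therefore lies in the range of $D_\nu\Psi(y,\nu)$. As $D\Psi(y,\nu)$ is nonsingular, $h=0$.

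(iii) *Distinct values.* Suppose that a remaining $q$ has KKT points $a\ne a'$ with equal values. They come from solutions $\zeta,\zeta'$ of $\Psi=q$ and $\Psi'=q$, for two of the maps above. Inequality (2.1) holds for these solutions on rational balls containing them, with an integer constant. There are countably many choices of maps, balls and constant. It suffices to show that the set $V$ of all $q$ belonging to one choice is null.

Fix $q\in V$, and let $\tilde q\in V$ tend to $q$, with corresponding points $\tilde a,\tilde a'$. By (2.1), $|\tilde a-a|=O(|\tilde q-q|)$. Since $a$ and $\tilde a$ lie on the same manifold,
$$f_q(\tilde a)-f_q(a)=L(\tilde a,\nu)-L(a,\nu)=O(|\tilde a-a|^2).$$
Hence $f_{\tilde q}(\tilde a)-f_q(a)=-\langle\tilde q-q,a\rangle+O(|\tilde q-q|^2)$. Subtracting the same relation for the primed points gives
$$\langle\tilde q-q,a-a'\rangle=O(|\tilde q-q|^2).$$
Thus $V$ has outer Lebesgue density zero at each of its points. By the Lebesgue density theorem, $V$ is null. ∎

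For $w\in\mathbb R^s$, put $w_i^+=\max\{w_i,0\}$ for $i\in I$, $w_i^+=w_i$ for $i\in E$, and $w^-=w-w^+$. We use Kojima's map [15],
$$K(x,w)=\Big(\nabla f(x)+\sum_iw_i^+\nabla c_i(x),\ c(x)-w^-\Big).$$
The solutions of $K(a,w)=(q,b)$ correspond to the pairs of a KKT point $a$ and a multiplier $\lambda$, through $\lambda=w^+$ and $w=\lambda+c(a)-b$. From now on,
$$O=\{(x,w):w_i\ne0\text{ for all }i\}.$$

**Proposition 3.2.** *Almost every $(q,b)$ is a regular value of $K$, satisfies $K^{-1}(q,b)\subset O$, and has the following properties. Each KKT point $a$ lies in $\mathcal D$ and has independent active gradients, hence a unique multiplier $\lambda(a)$. It is nondegenerate, and $Q$ is the restriction of $\nabla^2L(a,\lambda(a))$ to $\Phi(a)$. Distinct KKT points have distinct objective values.*

*Proof.* Discard the nonregular values of $K$ and the image of the null set where $x\notin\mathcal D$ or $(x,w)\notin O$. At a solution $(a,w)$ for a remaining $(q,b)$, the multiplier $\lambda=w^+$ has $\lambda_i\ne0$ for all $i\in A(a)$. This gives (N1).

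Eliminating the inactive indices from $DK(a,w)$ shows that
$$\begin{pmatrix}\nabla^2L(a,\lambda)&J^\top\\J&0\end{pmatrix}$$
is nonsingular, where the rows of $J$ are the active gradients. Hence $J$ has full row rank, and the restriction of $\nabla^2L(a,\lambda)$ to $\ker J$ is nonsingular. This gives (N2).

Finally, the set of $(q,b)$ with two distinct KKT points of equal value is a projection of a locally closed set, so it is $\sigma$-compact. It is null by Proposition 3.1 and Fubini's theorem. ∎

## 4. Convergence of Exterior Point Methods

Fix $p\ge2$ and positive nondecreasing sequences $\rho_n,\gamma_n\to\infty$. Put $\rho_{n,i}=\rho_n$ for $i\in I$ and $\rho_{n,i}=\gamma_n$ for $i\in E$. With $r(x)=(c(x)-b)^+$, the penalty function of [18] is
$$\phi_n(x)=f_q(x)+\sum_i\rho_{n,i}|r_i(x)|^p.$$
Define
$$\lambda_i^n(x)=p\rho_{n,i}|r_i(x)|^{p-1}\operatorname{sgn}r_i(x),\qquad v_n=\min\{\rho_n,\gamma_n\}^{-1/(p-1)}.$$
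Then $\nabla\phi_n(x)=\nabla L(x,\lambda^n(x))$.

In what follows, $x_n$ always denotes a local minimizer of $\phi_n$, and $\lambda^n=\lambda^n(x_n)$. Note that $r(x_n)=O(v_n)$ whenever $\lambda^n$ is bounded.

Let $J(y)=E\cup\{i\in I:c_i(y)\ge b_i\}$. For $y\in\mathcal D$, differentiating $\nabla L(\cdot,\lambda^n(\cdot))$ from the right gives
$$\lim_{t\downarrow0}\frac{\langle\nabla\phi_n(y+tu)-\nabla\phi_n(y),u\rangle}{t}\le\langle\nabla^2L(y,\lambda^n(y))u,u\rangle+p(p-1)\sum_{i\in J(y)}\rho_{n,i}|r_i(y)|^{p-2}\langle\nabla c_i(y),u\rangle^2,\tag{4.1}$$
where $0^0=1$. Equality can fail only when $p=2$ and $c_i(y)=b_i$ for some $i\in I$. In that case the exact term contains the positive part of $\langle\nabla c_i(y),u\rangle$.

The *error bound* holds at $a\in C$ if there is $\kappa>0$ such that $\operatorname{dist}(x,C)\le\kappa|r(x)|$ for all $x$ near $a$. It is weaker than linear independence of the active gradients. For $p=2$, the error bound case of the next lemma is known [4].

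**Lemma 4.1.** *Let $x_n\to a\in C$ along a subsequence. Suppose that the active gradients at $a$ are independent, or that $\gamma_n=\rho_n$ and the error bound holds at $a$. Then $\lambda^n$ is bounded along this subsequence, and its limit points along it are multipliers at $a$.*

*Proof.* We have $\nabla L(x_n,\lambda^n)=0$, and $\lambda^n$ is eventually supported in $A(a)$. So only boundedness needs proof, and under independence it is immediate.

In the second case, we may assume $x_n\notin C$, since otherwise $\lambda^n=0$. Let $y$ be a point of $C$ nearest to $x_n$, and put $\delta=|x_n-y|$. The largest components of $\lambda^n$ and $r(x_n)$ in absolute value have the same index. Hence
$$\frac{|\lambda^n|\delta}{s\kappa}\le\langle\lambda^n,r(x_n)\rangle\le\langle\lambda^n,c(x_n)-c(y)\rangle\le|\nabla f_q(x_n)|\delta+O(|\lambda^n|\delta^2).$$
Divide by $\delta$ and use $\delta\to0$. ∎

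We call the sequence *warm-started* if
$$\phi_{n+1}(x_{n+1})\le\phi_{n+1}(x_n)\ \text{ for all large }n,\qquad\sup_{n,i}\frac{\rho_{n+1,i}}{\rho_{n,i}}<\infty.\tag{W}$$

Our main theorem is proved in the Appendix.

**Theorem 4.1.** *There is a null set $\mathcal N\subset\mathbb R^d\times\mathbb R^s$, depending only on the problem functions, $p$ and the penalty parameters, with the following property. Let $(q,b)\notin\mathcal N$. Let $\{x_n\}$ be any bounded sequence of local minimizers of the functions $\phi_n$ whose limit points are all KKT points of $\mathrm P(q,b)$.*

*(a) There are finitely many limit points. Each lies in $\mathcal D$ and satisfies linear independence and strict complementarity. If $a_n$ is a limit point nearest to $x_n$, then*
$$|x_n-a_n|+|\lambda^n-\lambda(a_n)|=O(v_n).$$

*(b) For all $n$ in a set of upper density one, the point $a=a_n$ satisfies*
$$\langle\nabla^2L(a,\lambda(a))u,u\rangle>0\quad\text{for all }u\in\Phi(a)\setminus\{0\}.\tag{4.2}$$
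*Every such point is a strict local minimizer with quadratic growth* (3.1).

*(c) Under* (W), *the whole sequence converges to one point $a$ satisfying* (4.2) *and* (3.1), *and $|x_n-a|+|\lambda^n-\lambda(a)|=O(v_n)$.*

Such sequences are produced by the method of [18] with a particular choice of starting points. Take $z\in C$ and set $x_{-1}=z$. At step $n\ge0$, descend from the better of $z$ and $x_{n-1}$ to a local minimizer $x_n$ of $\phi_n$, so that
$$\phi_n(x_n)\le\min\{\phi_n(z),\phi_n(x_{n-1})\}.\tag{4.3}$$

**Theorem 4.2.** *Let $(q,b)\notin\mathcal N$ and $z\in C$. Suppose that $\phi_0$ has compact sublevel sets and that the ratios $\rho_{n+1,i}/\rho_{n,i}$ are bounded. At every $x\in C$ with $f_q(x)\le f_q(z)$, assume either linear independence, or the error bound together with $\gamma_n=\rho_n$. Then every sequence of local minimizers satisfying* (4.3) *converges, at the rate $O(v_n)$, to a strict local minimizer of $\mathrm P(q,b)$ satisfying* (4.2).

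*Proof.* The inequalities $\phi_0(x_n)\le\phi_n(x_n)\le f_q(z)$ show that $\{x_n\}$ is bounded. The penalty terms are then bounded, so $r(x_n)\to0$. Thus every limit point is feasible and has value at most $f_q(z)$. It is a KKT point by Lemma 4.1, and Theorem 4.1(c) applies. ∎

For instance, suppose that $\liminf_{|x|\to\infty}f(x)/|x|>0$, and that $\mathrm P(0,0)$ is feasible and satisfies linear independence on its feasible set. For all small $(q,b)$, the implicit function theorem supplies points $z$ in a bounded set. The relevant sublevel sets then lie in a fixed ball, in which independence persists. So, with bounded parameter ratios, Theorem 4.2 covers almost every small perturbation.

The next result leaves the feasible set unchanged, so redundant constraints are allowed.

**Theorem 4.3.** *Fix $b$ and let $\gamma_n=\rho_n$. For almost every $q$, the following holds. Suppose that $x_n$ minimizes $\phi_n$ on the closed ball of radius $R_n$ about $x_n$, where $R_n/v_n\to\infty$. Then every feasible limit point $a$ at which the error bound holds is a strict local minimizer satisfying* (3.1). *Moreover, $|x_n-a|=O(v_n)$ along every subsequence converging to $a$.*

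For a prescribed problem, we obtain a necessary condition.

**Theorem 4.4.** *Let $(q,b)$ be arbitrary, and let $a\in C$ be a limit point of local minimizers $x_n$ of $\phi_n$. Assume one of the following.*

* **(R1)** *$a$ is a KKT point, and $\{\nabla c_i(x):i\in A(a)\}$ has constant rank for $x$ near $a$.*
* **(R2)** *$\gamma_n=\rho_n$, and the error bound holds at $a$ both for $C$ and for each system $c_i=b_i$ $(i\in J)$ with $E\subset J\subset A(a)$.*

*Then there are a multiplier $\lambda$ and points $y_k\in\mathcal D$ tending to $a$ such that $\nabla^2f(y_k)\to H_0$, $\nabla^2c_i(y_k)\to H_i$, and*
$$\Big\langle\Big(H_0+\sum_i\lambda_iH_i\Big)u,u\Big\rangle\ge0\quad\text{for all }u\in\Phi(a).\tag{4.4}$$
*Under* (R1), *the same matrices serve for every multiplier.*

Linear independence implies (R1), by Lemma 4.1. In [18], the matrices may depend on $u$ and are chosen separately from convex hulls. Example 2.1 shows that (4.4) is strictly stronger. Hypotheses of types (R1) and (R2) come from the smooth theory [1, 3], and our proof combines them with Jensen's lemma.

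We close with two examples built from one construction. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-\frac32,\frac32)$. Take centers $\eta_k$ and positive widths $w_k\to0$ such that the *bands* $[\eta_k-\frac32w_k,\eta_k+\frac32w_k]$ are disjoint. Call $(\eta_k-w_k,\eta_k+w_k)$ the *core* of the $k$th band. For $x=(\alpha,\beta)\in\mathbb R^2$, put
$$f(x)=g(\alpha)+\sum_k10w_k^2\,\chi\Big(\frac{\beta-\eta_k}{w_k}\Big)\cos\frac{\alpha}{w_k},\qquad g(\alpha)=\frac{\alpha^4}4-\frac{\alpha^2}2.$$
The terms have disjoint supports and uniformly bounded Hessians, and the series converges in $C^1$. Hence $f$ is $C^{1,1}$. Impose the single constraint $\beta=b$, and take $p=2$ and $\rho_n=\gamma_n$. Linear independence holds, and every $\phi_n$ has compact sublevel sets.

For $|q_1|<\frac14$, the equation $g'(\alpha_0)=q_1$ has a solution $\alpha_0\in(-\frac12,\frac12)$, and $g''(\alpha_0)<0$. If $b$ lies in no band, then $(\alpha_0,b)$ is a strict local maximizer of $f_q$ on $C$.

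Suppose that $\beta_n=b+q_2/(2\gamma_n)$ lies in a core with small width parameter $w$. For $\beta$ in that core, up to a constant,
$$\phi_n=\theta(\alpha)+\gamma_n(\beta-\beta_n)^2,\qquad\theta(\alpha)=g(\alpha)-q_1\alpha+10w^2\cos(\alpha/w).$$
Choose $\alpha^*$ within $\pi w$ of $\alpha_0$ with $\cos(\alpha^*/w)=-1$. Since $-1\le g''\le0$ near $\alpha_0$,
$$\theta(\alpha^*\pm\pi w)-\theta(\alpha^*)\ge(20-2\pi^2)w^2>0.$$
Also $|\theta'|=O(w)$ on $[\alpha^*-\pi w,\alpha^*+\pi w]$. So a minimizer $\alpha_n$ of $\theta$ on this interval is at least a fixed multiple of $w$ away from its ends. Consequently,
$$(\alpha_n,\beta_n)\text{ is a local minimizer of }\phi_n,\qquad|\alpha_n-\alpha_0|\le2\pi w.\tag{4.5}$$

**Example 4.1.** Take $b=0$, $\gamma_n=\frac124^n$, $\eta_k=\frac324^{-k}$ and $w_k=\frac124^{-k}$. If $|q_1|<\frac14$ and $1<q_2<2$, then $\beta_n=q_24^{-n}$ lies in the $n$th core. The points (4.5) converge to a strict local maximizer. They satisfy (W), because
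$$\phi_{n+1}(x_n)-\phi_{n+1}(x_{n+1})=\gamma_{n+1}(\beta_n-\beta_{n+1})^2+O(16^{-n})>0$$
for large $n$. They also minimize $\phi_n$ on balls with radii proportional to $v_n$.

Thus $b$ cannot be held fixed in Theorem 4.1. In Theorem 4.3, the condition $R_n/v_n\to\infty$ cannot be weakened to $\liminf R_n/v_n>0$.

**Example 4.2.** Let $\gamma_n\to\infty$ be any parameter sequence, and put $t_n=1/(2\gamma_n)$. Give $(b,q_2)$ the uniform distribution on $[0,1]^2$. We construct finitely many bands at each stage $j\ge1$, with $\varepsilon_j=2^{-j-4}$.

Let $W$ be the union of the earlier bands. Choose $\delta\in(0,1/j)$ so that the event $0<\operatorname{dist}(b,W)\le2\delta$ has probability at most $\varepsilon_j$. Choose $\varepsilon_j^{-2}$ indices $n\ge j$ with distinct $t_n<\delta$. For $0<h<\delta$, place bands with $w=\varepsilon_jh/2$ at the points of $h\mathbb Z\cap[-1,3]$.

For each chosen $n$, consider the event that $b+q_2t_n$ lies in a new core. For $t\ne t'$, the pair $(b+q_2t,b+q_2t')$ has a density. By periodic averaging, as $h\to0$ these events have probabilities tending to $\varepsilon_j$, and their pairwise intersections have probabilities tending to $\varepsilon_j^2$. By Chebyshev's inequality, we can fix $h$ so that the probability that none occurs is at most $2\varepsilon_j$.

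Delete the new bands that meet $W$. If $\operatorname{dist}(b,W)>2\delta$, no band containing one of the chosen points $b+q_2t_n$ is deleted.

The bands of stage $j$ have total length at most $8\varepsilon_j$. Hence the points $b\in[0,1]$ lying in no band form a set of measure at least $\frac12$. By the Borel–Cantelli lemma, for almost every $(b,q_2)$ with such a $b$ and for all large $j$, some $\beta_n$ with $n\ge j$ lies in a core of stage $j$. Use (4.5) at these indices and global minimizers at all others. The resulting sequence is bounded, and its limit points are feasible, hence KKT points.

Therefore, for a set of $(q,b)$ of positive measure, a strict local maximizer is a limit point. Without (W), conclusion (4.2) cannot be asserted for every limit point.

## 5. Appendix: Proofs of the Convergence Theorems

*Proof of Theorem 4.1.* Define $K_n(x,w)=K(x,w)-(0,e_n(w^+))$, where
$$e_{n,i}(\lambda)=\operatorname{sgn}(\lambda_i)\Big(\frac{|\lambda_i|}{p\rho_{n,i}}\Big)^{1/(p-1)}.$$
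The maps $K,K_n$ have a common Lipschitz constant on each compact subset of $O$.

Let $F$ consist of those $(x,w)\in O$ with $x\in\mathcal D$ for which some $u$ satisfies
$$\langle\nabla^2L(x,w^+)u,u\rangle<0,\qquad\langle\nabla c_i(x),u\rangle=0\ \text{ whenever }w_i^+\ne0.$$
This set does not depend on $(q,b)$. It is Borel, because the condition is semialgebraic in $w$, the gradients and the Hessians. Let $\mathcal N$ be the union of the exceptional sets of Proposition 3.2 and of Lemma 2.2 for these maps and this $F$.

(a) Put $w_n=\lambda^n+(c(x_n)-b)^-$ and $\zeta_n=(x_n,w_n)$. Then $w_n^+=\lambda^n$ and $e_n(\lambda^n)=r(x_n)$. Since $\nabla\phi_n(x_n)=0$,
$$K(\zeta_n)=(q,b+r(x_n)),\qquad K_n(\zeta_n)=(q,b).\tag{5.1}$$

Suppose $x_n\to a$ along a subsequence. Then $a$ is a KKT point, so its active gradients are independent by Proposition 3.2. Lemma 4.1 gives $\lambda^n\to\lambda(a)$ along the subsequence. Thus every subsequence of $\{\zeta_n\}$ has a further subsequence converging to a point of $K^{-1}(q,b)$.

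It follows that $\{\zeta_n\}$ is bounded and that its limit set $\Sigma$ is a compact subset of $K^{-1}(q,b)\subset O$. By (2.1), $\Sigma$ is finite. Its points have distinct $x$-components, since multipliers are unique. Finally, (2.1) and (5.1) give
$$\operatorname{dist}(\zeta_n,\Sigma)=O(|r(x_n)|)=O(v_n).$$
Together with Proposition 3.2, this proves (a).

(b) For large $n$ we have $\zeta_n\in O$, and hence $J(x_n)=\{i:w_{n,i}^+\ne0\}$. We claim that $\zeta_n\notin F$. This is clear if $x_n\notin\mathcal D$. If $x_n\in\mathcal D$, local minimality makes the left side of (4.1) nonnegative at $y=x_n$. The sum in (4.1) vanishes for the directions $u$ allowed in the definition of $F$, and the claim follows.

Apply Lemma 2.2 with $S=\Sigma\cap F$. The indices $n$ for which the point of $\Sigma$ nearest to $\zeta_n$ lies in $F$ have lower density zero. For all other large $n$, the matrix $\nabla^2L(a_n,\lambda(a_n))$ is positive semidefinite on $\Phi(a_n)$. Its restriction is nonsingular by Proposition 3.2, so (4.2) holds. Lemma 3.1 gives (3.1).

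(c) Let $M$ bound the ratios in (W). For large $n$,
$$f_q(x_{n+1})\le\phi_{n+1}(x_n)\le f_q(x_n)+\frac Mp\langle\lambda^n,r(x_n)\rangle=f_q(x_n)+O(v_n).$$
Hence $f_q(a_{n+1})\le f_q(a_n)+o(1)$. There are finitely many limit points, so $f_q(a_n)$ is eventually nonincreasing and therefore eventually constant. Distinct KKT points have distinct values, so $a_n$ is eventually constant. Now (a) and (b) give (c). ∎

*Proof of Theorem 4.3.* Take $q$ as in Proposition 3.1, and work along a subsequence with $x_n\to a$. By Lemma 4.1, $\lambda^n$ is bounded and $a$ is a KKT point, hence nondegenerate. In each argument by contradiction below, we may assume that $\lambda^n$ converges to a multiplier $\lambda$.

For $u,u'\in\Phi(a)$ and $i\in A(a)$, we have $\langle\nabla c_i(a+tu),u'\rangle=O(t)$. So, for large $n$, small $t\ge0$ and $x$ near $a$, (N2) gives
$$\langle\nabla L(x,\lambda^n),u'\rangle=tQ(u,u')+o(t)+O(|x-a-tu|)+O(t|\lambda^n-\lambda|),\tag{5.2}$$
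uniformly in $n$.

(i) *The rate.* Suppose that, along a further subsequence, $t_n=|x_n-a|$ satisfies $t_n/v_n\to\infty$ and $(x_n-a)/t_n\to u$. Since $r(x_n)=o(t_n)$, we get $\langle\nabla c_i(a),u\rangle\le0$ for all $i\in A(a)$, with equality for $i\in E$. Equality also holds if $i\in I$ and $\lambda_i>0$, because then $c_i(x_n)>b_i$ eventually. Thus $\langle\nabla f_q(a),u\rangle=0$, and $u\in\Phi(a)$ by (N1).

Taking $x=x_n$ and $t=t_n$ in (5.2) gives $Q(u,\cdot)=0$. This is impossible, as $|u|=1$. Hence $|x_n-a|=O(v_n)$.

(ii) *Minimality.* Suppose $Q(u,u)<0$ for a unit vector $u\in\Phi(a)$. Put $\sigma_n=\min\{R_n,v_n^{2/3}\}$ and $y_n=x_n+\sigma_nu$. Then $v_n=o(\sigma_n)$ and $\sigma_n^2=o(v_n)$. By (i),
$$c_i(y_n)-c_i(x_n)=O(\sigma_n^2)\qquad(i\in A(a)).$$
Between these two values of $c_i$, the derivative of the $i$th scalar penalty has Lipschitz constant $O(\rho_nv_n^{p-2})=O(1/v_n)$. The other penalty terms vanish near $a$. Therefore (5.2) gives
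$$\phi_n(y_n)-\phi_n(x_n)=\int_0^{\sigma_n}\langle\nabla L(x_n+tu,\lambda^n),u\rangle\,dt+O(\sigma_n^4/v_n)=\tfrac12\sigma_n^2Q(u,u)+o(\sigma_n^2).$$
This is negative for large $n$, which contradicts $\sigma_n\le R_n$. So $Q$ is positive semidefinite. Being nonsingular, it is positive definite, and Lemma 3.1 applies. ∎

*Proof of Theorem 4.4.* Pass to a subsequence with $x_n\to a$. By Lemma 2.1, choose $y_n\in\mathcal D$ at which $\nabla^2\phi_n$ exists and has no eigenvalue below $-1/n$. With $\mu^n=\lambda^n(y_n)$, take $y_n$ so close to $x_n$ that
$$|y_n-x_n|+|\nabla\phi_n(y_n)|+|\mu^n-\lambda^n|\le1/n.$$
Along a further subsequence, $J(y_n)$ is a fixed set $J\subset A(a)$, and the Hessians of $f,c_1,\dots,c_s$ at $y_n$ converge to $H_0,\dots,H_s$.

(i) Assume (R1). Let $B\subset A(a)$ index a basis of the span of the active gradients at $a$. For $y$ near $a$ and $i\in A(a)$,
$$\nabla c_i(y)=\sum_{k\in B}\alpha_{ik}(y)\nabla c_k(y).$$
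The normal equations show that the coefficients are differentiable at points of $\mathcal D$. Let $y\in\mathcal D$, and let $u$ be orthogonal to $\nabla c_k(y)$ for all $k\in B$. Differentiation gives
$$\langle\nabla^2c_i(y)u,u\rangle=\sum_{k\in B}\alpha_{ik}(y)\langle\nabla^2c_k(y)u,u\rangle.$$
The gradients indexed by $B$ are uniformly independent near $a$. Hence there is a constant $M$ such that, for all such $y,u$ and every $\nu$ supported in $A(a)$,
$$\Big|\sum_i\nu_i\langle\nabla^2c_i(y)u,u\rangle\Big|\le M\Big|\sum_i\nu_i\nabla c_i(y)\Big|\,|u|^2.\tag{5.3}$$

Let $\lambda$ be any multiplier and let $u\in\Phi(a)$. The projections $u_n$ of $u$ onto $\{\nabla c_k(y_n):k\in B\}^\perp$ converge to $u$. By (4.1),
$$\langle\nabla^2L(y_n,\mu^n)u_n,u_n\rangle\ge-|u_n|^2/n.$$
Also,
$$\sum_i(\mu_i^n-\lambda_i)\nabla c_i(y_n)=\nabla\phi_n(y_n)-\nabla L(y_n,\lambda)\to0.$$
By (5.3), replacing $\mu^n$ with $\lambda$ changes the quadratic form by $o(1)$. Passing to the limit gives (4.4).

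(ii) Assume (R2). By Lemma 4.1, we may assume that $\mu^n$ converges to a multiplier $\lambda$. Then $c_i(y_n)-b_i=r_i(y_n)=O(v_n)$ for $i\in J$. The error bound for the system $c_i=b_i$ $(i\in J)$ gives solutions $z_n$ with $|z_n-y_n|=O(v_n)$.

Let $u\in\Phi(a)$. Apply the same bound at $z_n+tu$, let $z_n(t)$ be a nearest solution, and let $u_n$ be a limit point of $(z_n(t)-z_n)/t$ as $t\downarrow0$. Then $\langle\nabla c_i(z_n),u_n\rangle=0$ for $i\in J$, and
$$|u_n-u|\le\kappa\Big(\sum_{i\in J}\langle\nabla c_i(z_n),u\rangle^2\Big)^{1/2}\to0.$$
Thus $\langle\nabla c_i(y_n),u_n\rangle=O(v_n)$ for $i\in J$. The coefficients of the sum in (4.1) are $O(1/v_n)$, so that sum is $O(v_n)$ at $(y_n,u_n)$. Passing to the limit in (4.1) gives (4.4). ∎
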